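# Side-Observations with Arbitrary Rewards: One Convex Program Determines the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which each of $K$ actions reveals some of $N$ independent base-arms, as prescribed by a bipartite network, and pays a known bounded function of what it reveals. The outcome spaces and the reward functions are arbitrary. We show that the optimal regret is governed by one explicit convex program, which sees the rewards only through their means and their first-order Hoeffding projections. There are three results. 1) For every network, family of rewards and horizon $T$, the program gives the minimax regret up to a factor $O(\log T\log(KNT))$ and an additive term of order $N$. The lower bound holds in a small neighborhood of every instance, and a single policy attains the upper bound on all instances. 2) For monotone rewards of Bernoulli base-arms with means away from $0$ and $1$, the additive term drops to the fractional hitting set number of the network, times a logarithm. 3) Twice the value of the program is the optimal coefficient of $\log T$, up to a factor $1+O(\eta)$ and an additive $O(N/\eta^2)$, for every small $\eta>0$.

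## 1 Introduction

In a multi-armed bandit (MAB) problem, a policy repeatedly picks an action and collects a random reward. It is judged by its regret, which is the reward lost relative to the best action. If the actions are unrelated, the regret grows with their number (Lai and Robbins, 1985).

Buccapatnam, Liu, Eryilmaz and Shroff (2018) proposed a general model of related actions. A bipartite network connects the actions to independent base-arms. An action reveals the base-arms adjacent to it, and its reward may be any known bounded function of them. In *routing*, the base-arms are links, and a route may pay according to its total delay, its bottleneck, or whether it meets a deadline. In *social advertising*, the base-arms are users, and a promotion may pay only if enough of them respond.

Their lower bound is a linear program (LP) built from changes to one base-arm at a time. Their policies explore according to a fractional hitting set of the network. The two match as $T\to\infty$, up to a factor that depends on the gaps and divergences of the instance. This leaves open the basic question about the model: **for a given network and given reward functions, how much regret is necessary?** The lower bound misses alternatives that move many base-arms slightly. The policies ignore how strongly each reward depends on each base-arm.

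The difficulty is that a reward can contain exponentially many interactions among base-arms whose laws are infinite-dimensional. We show that all these interactions together affect the regret only through an additive term. Our contributions are the following.

- We introduce a convex program $P_3$ and a complexity $\mathcal C_T(\theta)$ derived from it. Every policy has regret $\Omega(\mathcal C_T(\theta))-O(N)$ somewhere near each instance $\theta$ (Proposition 2).
- We give a policy, Splice-CP, with regret $O(\log T\log(KNT))(\mathcal C_T(\theta)+N)$ on every instance (Proposition 4). This determines the minimax regret of each individual problem (Corollary 5).
- For monotone rewards of non-degenerate Bernoulli base-arms, both bounds hold with $N$ replaced by the fractional hitting set number, times a logarithm. Thus the hitting set LP pays for making the problem linear, and $P_3$ pays for the rest.
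- As $T\to\infty$, the program also gives the sharp leading constant whenever its value is large compared with $N$ (Propositions 3 and 6).

## 2 Related Work

Side-observations were introduced by Mannor and Shamir (2011) and studied in the stochastic case by Caron et al. (2012). When each reward is a single base-arm, Wu, György and Szepesvári (2015) gave finite-time lower bounds and an asymptotically order-optimal policy for Gaussian outcomes. Kocák and Carpentier (2023) found the minimax regret of feedback graphs at all horizons, up to logarithms.

The closest works are Marinov, Mohri and Zimmert (2022), for feedback graphs, and Wagenmaker, Katz-Samuels and Jamieson (2021), for linear rewards. Both minimize the cost of exploration at successively finer accuracies, with the gaps clipped or shifted at the current accuracy. The former also prove a local lower bound. The form of $P_3$ and the phase structure of our policy follow these papers. What is new is that a program of this form remains correct, in both directions, for arbitrary nonlinear rewards and outcome spaces.

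Work on nonlinear combinatorial bandits gives guarantees that are worst-case over a class of rewards. The class is defined by monotonicity (Chen et al., 2016) or by a global smoothness constant (Merlis and Mannor, 2019; Liu et al., 2022). The same holds for recent results on adaptive probing (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026; Harada, Kawase and Sumita, 2026). These results do not determine the regret of a given problem.

For general structured bandits, the asymptotic bound of Graves and Lai (1997) is attainable under covering or regularity conditions on the model class (Dong and Ma, 2023; Wagenmaker and Foster, 2023). At finite horizons, the decision-estimation coefficient gives upper and lower bounds that differ by the cost of estimating the model (Foster et al., 2021). Here that cost grows with $N$ for Bernoulli base-arms and is unbounded for general outcomes. It can be replaced by $\log K$ after passing to the convex hull of the class (Foster et al., 2022). However, the convex hull contains correlated base-arms, which can be exponentially harder (Remark 3).

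Our tools are classical. They are the decomposition of Hoeffding (1948), the optimality conditions of Kiefer and Wolfowitz (1960), least favorable directions from semiparametric statistics (van der Vaart, 1998), and hypercontractivity applied to discrete derivatives (Kahn, Kalai and Linial, 1988; Benjamini, Kalai and Schramm, 1999).

## 3 Problem Formulation

Base-arm $i\in\mathcal N=\{1,\dots,N\}$ has an unknown law $\theta_i$ on an arbitrary measurable space. Its outcomes $X_i(t)$ are independent over $i$ and $t$. An *instance* is a product law $\theta=\bigotimes_i\theta_i$.

**Side-observation model.** Action $j\in\mathcal K=\{1,\dots,K\}$ reveals $X_i(t)$ for $i\in V_j$. It pays $f_j(X(t))\in[0,1]$, where the known function $f_j$ depends only on the coordinates in $\mathcal K_j\subseteq V_j$. We assume $\bigcup_j\mathcal K_j=\mathcal N$ and write $S_i=\{j:i\in V_j\}$. An *allocation* $z\in\mathbb R_+^K$ yields the observation counts
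$$n_i(z)=\sum_{j\in S_i}z_j .$$
The LP $P_2$ of Buccapatnam et al. minimizes $\sum_jz_j$ subject to $n_i(z)\ge1$ for all $i$. Let $z^*$ be its solution and $\tau$ its value, the fractional hitting set number.

**Objective.** Let $\mu_j(\theta)=\mathbb E_\theta f_j$ and $\Delta_j=\max_l\mu_l-\mu_j$, and let $j^*$ be an optimal action. If action $j$ is played $T_j(T)$ times up to a known horizon $T\ge3$, the regret is
$$R_\theta(T)=\sum_j\Delta_j\,\mathbb E_\theta T_j(T).$$
A policy is *uniformly good* if $R_\theta(T)=o(T^\alpha)$ for all $\theta$ and all $\alpha>0$.

**Definition 1.** Under $\theta$, each reward has the orthogonal Hoeffding decomposition $f_j=\mu_j+\sum_{\emptyset\ne U\subseteq\mathcal K_j}f_{j,U}$. The term $f_{j,U}$ depends only on the coordinates in $U$ and has mean zero in each of them. The first-order terms are
$$g_{ji}=f_{j,\{i\}}=\mathbb E[f_j\mid X_i]-\mu_j .$$
For $n\in\mathbb R_+^N$, put $n_U=\prod_{i\in U}n_i$ and
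$$v_{jli}=\mathbb E(g_{ji}-g_{li})^2,\qquad \sigma_{jl}(n)^2=\sum_i\frac{v_{jli}}{n_i},\qquad Q_j(n)^2=\sum_{|U|\ge2}\frac{|U|\,\mathbb Ef_{j,U}^2}{n_U},$$
with $0/0=0$.

Here $\sigma_{jl}$ is the first-order error in comparing actions $j$ and $l$, and $Q_j$ measures the interactions. Note that $\sum_U\mathbb Ef_{j,U}^2\le1/4$ and that $\sigma_{jl}$ satisfies the triangle inequality in $(j,l)$.

The following assumption is optional. It is used only to reduce the additive term.

**Assumption 1 (Monotonicity).** The base-arms are Bernoulli with means in $[a,1-a]$, for a known $a>0$. For each $j$ and $i$, the function $f_j$ is either nondecreasing or nonincreasing in $X_i$.

With $q=\lceil\log(9NT)\rceil$, we set
$$b=N\quad\text{in the general case},\qquad b=q\tau/a\quad\text{under Assumption 1}.$$
The letter $C$ denotes universal constants that may change from line to line.

## 4 Regret Lower Bound for Arbitrary Reward Functions

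For $\epsilon\in[0,1]$, write $d_j=\Delta_j+\epsilon$. Let $c(\theta,\epsilon)$ be the value of the convex program
$$
\begin{aligned}
P_3:\quad \inf\ &\sum_{j\in\mathcal K}d_jz_j\\
\text{subject to: }&\sum_{i\in\mathcal N}\frac{v_{jli}}{n_i(z)}\le(d_j+d_l)^2,\quad\forall j,l\in\mathcal K,\\
&z_j\ge0,\quad\forall j\in\mathcal K .
\end{aligned}
$$
At accuracy $\epsilon$, a policy can either pay for the required observations or lose $\epsilon$ in every round. This suggests the complexity
$$\mathcal C_T(\theta)=\sup_{0<\epsilon\le1}\min\{\epsilon T,\ c(\theta,\epsilon)\}.$$

The program ignores all interactions. To justify this, we use a *base allocation* $z^0$, defined from positive weights $\hat d_j$ and an action $k$:
$$z^0=8\arg\max_{z\ge0}\Big\{\sum_i\log n_i(z)-\sum_j\hat d_jz_j\Big\}\quad\text{in the general case},\tag{1}$$
$$z^0=\frac{2q}{a}\,z^*+\frac2\epsilon\,\mathbf e_k\quad\text{under Assumption 1}.\tag{2}$$

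**Proposition 1.** Let $\epsilon\in[1/T,1]$. Suppose that $d_j/2\le\hat d_j\le2d_j$ for all $j$ and that $\hat d_k=\epsilon$. Then $\sum_jd_jz^0_j\le16b$. Moreover, every $n\ge n(z^0)$ satisfies $n_i\ge2$ for all $i$, and
$$Q_j(n)\le3\big(d_j+\sigma_{jk}(n)\big)\quad\text{for all }j.\tag{3}$$

*Proof (Sketch).* Interaction errors decay like $1/n$. An action with gap $d$ therefore needs only about $1/d$ observations, and it can supply them itself at a cost of $d$ each. For monotone rewards, hypercontractivity bounds the interactions by the first-order terms as soon as every base-arm has logarithmically many observations. The full proof is in Appendix A. ∎

The cost $16b$ does not grow as the gaps or $\epsilon$ shrink. Hence $z^0$ can be added to the allocation of any policy, in lower bounds as well as upper bounds.

Let $\mathcal B_\eta(\theta)$ be the set of product laws with marginals $(1+u_i)\theta_i$, where $\mathbb Eu_i=0$, $|u_i|\le\eta$ and $\sum_i\mathbb Eu_i^2\le\eta^2$.

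**Proposition 2.** For every policy, instance $\theta$, horizon $T$ and $\eta\in(0,1/2]$,
$$\sup_{\theta'\in\mathcal B_\eta(\theta)}R_{\theta'}(T)\ \ge\ 10^{-5}\,\mathcal C_T(\theta)-\frac{2b}{\eta^2}.$$

*Proof (Sketch).* Add a multiple of $z^0$ to the policy's expected allocation. If the sum badly violates a constraint of $P_3$, we tilt $\theta$ in both directions along the most violated constraint. This gives three indistinguishable instances with no common $\epsilon$-optimal action. See Appendix B. ∎

**Proposition 3.** Suppose that $\theta$ has a unique optimal action. For every uniformly good policy and every $\eta\in(0,1]$,
$$\liminf_{T\to\infty}\frac{R_\theta(T)}{\log T}\ \ge\ \frac{2c(\theta,0)}{(1+\eta)^4}-\frac{8N}{\eta}.$$

*Proof (Sketch).* We use the same tilt, scaled so that it just reverses the order of two actions. See Appendix C. ∎

## 5 Splice-CP Policy

Since the base-arms are independent, observations from different rounds can be spliced into valid inputs for any $f_j$. Given one batch of observations for each base-arm, let $\hat\theta$ be the product of the empirical laws. Then $\mu_j(\hat\theta)$ is the average of $f_j$ over all spliced inputs. Algorithm 1 uses this device to estimate both the gaps and the coefficients of $P_3$.

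Let $B$ and $C_1$ be sufficiently large universal integers. Let $L$ be the smallest odd integer above $C_1\log(KNT)$.

---

**Algorithm 1: Splice-CP**

**Input:** the network, the reward functions and $T$.

**Initialization:** $\epsilon=1$, $\hat d_j=1$ for all $j$, $k$ arbitrary, $z=0$.

Repeat the following phase.

1. **Action selection.** Put $y=z/2+z^0$ and $m=n(y)$. Round the numbers $12BLy_j$ independently to adjacent integers, preserving their means, and play each action that many times. From the new observations form $L$ groups. Each group holds three batches of $B\lceil m_i\rceil$ observations of every base-arm $i$. If there are too few observations, play $k$ until time $T$.

2. **Estimation.** In each group, form $\hat\theta$ from the first batches. Let $\hat h_{jli}(x)$ be the mean of $f_j-f_l$ when $X_i=x$ and the other coordinates follow $\hat\theta$. Compute
$$\mu_j(\hat\theta)-\mu_k(\hat\theta)\qquad\text{and}\qquad\frac1{2B\lceil m_i\rceil}\sum_s\big(\hat h_{jli}(X_s)-\hat h_{jli}(X_s')\big)^2,$$
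where $(X_s)$ and $(X'_s)$ are the second and third batches of base-arm $i$. Let $\hat D_j$ and $\hat v_{jli}$ be the respective medians over the groups. Define $\hat\sigma_{jl}$ from $\hat v$ as in Definition 1.

3. **Planning.** Let $\hat z\ge0$ minimize $\sum_j\hat d_j\hat z_j$ subject to $\hat\sigma_{jl}(m+n(\hat z))\le2(\hat d_j+\hat d_l)$ for all $j,l$. If $L\sum_j\hat d_j\hat z_j>\epsilon T$ or $\epsilon<2/T$, play $k$ until time $T$.

4. **Reset.** In this order, put $z=y+\hat z$, $k=\arg\max_j\hat D_j$ and $\hat d_j=\hat D_k-\hat D_j+\epsilon/2$, and then halve $\epsilon$.

---

**Proposition 4.** For every instance $\theta$ and horizon $T$, Splice-CP satisfies
$$R_\theta(T)\le C\,L\log T\,\big(\mathcal C_{T/L}(\theta)+b\big).$$

*Proof (Sketch).* The interactions $Q_j$ control the error in the gaps and also the error in the coefficients of $P_3$. By Proposition 1, the estimated program is equivalent to $P_3$ on all allocations above $y$. See Appendix D. ∎

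The set of all product laws contains $\mathcal B_{1/2}(\theta)$ for each of its members, and $\mathcal C_{T/L}\le\mathcal C_T$. Propositions 2 and 4 therefore give the following.

**Corollary 5.** Fix any network, outcome spaces and reward functions. Let $R^*(T)$ be the minimax regret over all product laws. For every $T\ge3$,
$$\frac1C\Big(\sup_\theta\mathcal C_T(\theta)+N\Big)\ \le\ R^*(T)+N\ \le\ C\log T\log(KNT)\Big(\sup_\theta\mathcal C_T(\theta)+N\Big).$$

**Remark 1.** Splice-CP has $O(\log T)$ phases and needs only to evaluate the functions $f_j$. Means under $\hat\theta$ can be approximated by Monte Carlo to accuracy $1/(CNT)$, which the proof tolerates. The policy then runs in time polynomial in $K$, $N$ and $T$.

**Remark 2.** An additive term is needed in both directions. Take $N$ Bernoulli arms without side-observations and one action with a constant reward. If the constant is $1$, zero regret is possible, although $\mathcal C_T=\Omega(\min\{N,T\})$ when all means are $1/2$. If the constant is $1/2$ and all means are $0$, then $\mathcal C_T=0$, although every uniformly good policy pays $\Omega(N\log T)$.

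**Remark 3.** Independence is essential. Let each action observe a different set of $N/2$ bits and pay their parity. With correlated bits, one parity can be biased while every other action sees uniform bits. The problem then contains a bandit with exponentially many unrelated arms.

## 6 Verify-CP Policy

For the sharp constant, we guess the optimal action and then verify the guess, in the manner of Dong and Ma (2023). The test uses a function of the type introduced by Catoni (2012):
$$\psi(x)=\log(1+\bar x+\bar x^2/2),\qquad\bar x=\max\{x,-1\}.$$
Let $C_2$ be a sufficiently large universal constant, and let $0<\eta\le1/(2C_2)$.

---

**Algorithm 2: Verify-CP**

1. Play each action $\lceil\sqrt{\log T}\rceil$ times. Let $k$ be the empirically best action, and let $\hat d_j$ be the empirical gap of $j$ plus $1/\log T$.

2. Compute $z^0$ from (1) and put $m=n(z^0)$. Run steps 1 and 2 of Algorithm 1 with $y=z^0$ and $B=\lceil C_2/\eta^2\rceil$.

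3. Let $z\ge0$ minimize $\sum_j\hat d_jz_j$ subject to $\hat\sigma_{jk}(m+n(z))\le(1+2\eta)\hat d_j$ for all $j$. Put $n=m+n(z)$.

4. Let $H=\lceil2\log T/(\eta^2(1-C_2\eta))\rceil$. Play each action $\lceil H(\eta^2z_j+3z_j^0)\rceil$ times. Form $\hat\theta^1,\dots,\hat\theta^H$ from disjoint new batches of sizes $\lceil\eta^2n_i+m_i\rceil$. Put $W_{js}=\eta^2(\mu_k(\hat\theta^s)-\mu_j(\hat\theta^s))/\hat d_j$.

5. If $\sum_s\psi(W_{js})\ge H(1+4\eta)^2\eta^2/2+\log T$ for all $j\ne k$, play $k$ until time $T$. Otherwise run UCB1 (Auer, Cesa-Bianchi and Fischer, 2002).

---

**Proposition 6.** Verify-CP is uniformly good. On every instance with a unique optimal action,
$$\limsup_{T\to\infty}\frac{R_\theta(T)}{\log T}\le(2+C\eta)\,c(\theta,0)+\frac{CN}{\eta^2}.$$

*Proof (Sketch).* Step 2 certifies the variance of $W_{js}$ whether or not the guess is right, so a wrong guess is accepted with probability $O(1/T)$. For a right guess, $\psi$ is nearly linear on the relevant range. See Appendix E. ∎

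**Remark 4.** By Propositions 3 and 6, the optimal coefficient of $\log T$ is $(2+o(1))\,c(\theta,0)$ whenever $c(\theta,0)/N\to\infty$. This is uniform over networks, rewards, outcome spaces and the number of actions.

## 7 Examples

### 7.1 Group Responses in a Social Network

Consider $M\ge2$ disjoint communities. Each has $\lambda=w2^w$ users, divided into groups of size $w$. Targeting a community reveals its users' responses and pays $1$ if some group responds unanimously. A survey action reveals all users and pays nothing. Let every user respond with probability $1/2$.

Here $\tau=1$, Assumption 1 holds, and $b=O(\log(NT))$. The reward of a community has constant variance. However, a user is pivotal only with probability $\Theta(2^{-w})$, so
$$s^2:=\sum_i\mathbb Eg_{ji}^2=\Theta(w^2/\lambda).$$
The constraints of $P_3$ require order $s^2/\epsilon^2$ observations of each community. These come either from the survey or from the communities themselves. Thus
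$$c(\theta,\epsilon)=\Theta\big(s^2\epsilon^{-2}\min\{M\epsilon,1\}\big),\qquad\mathcal C_T(\theta)=\Theta\big(\min\{s\sqrt{MT},\ (sT)^{2/3}\}\big).$$
Up to logarithms, Splice-CP attains this rate, and no policy improves on it throughout $\mathcal B_{1/2}(\theta)$. A guarantee based only on the network, or on the variances of the rewards, replaces $s$ by a constant. It therefore loses a power of $\lambda$.

### 7.2 Worst Case over Reward Functions

Let $\nu$ be the largest number of pairs $(j_s,i_s)$ such that $i_s\in\mathcal K_{j_s}$ and $i_s\notin V_{j_t}$ for $s\ne t$. For a feedback graph, $\nu$ is the independence number.

**Proposition 7.** For all rewards, instances and $\epsilon\in(0,1]$, we have $c(\theta,\epsilon)\le\min\{8\nu/\epsilon,\ 2\tau/\epsilon^2\}$. If $\nu\ge2$ and $T\ge CN^3$, the largest minimax regret over all reward functions on the network is $\sqrt{\nu T}$, up to logarithmic factors in $KNT$.

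*Proof (Sketch).* At each scale of gaps, the actions of that scale cover their own base-arms with total weight at most $2\nu$. See Appendix F. ∎

## 8 Summary

In the bipartite side-observation model, the regret of a given problem is determined by the gaps, the network and the first-order projections of the rewards. Interactions of all higher orders contribute only an additive term. Up to logarithms, this term is at most $N$ in general, and at most $\tau/a$ under monotonicity.

The finite-time bounds leave a factor logarithmic in $K$. Some such factor is unavoidable for $P_3$, as the full-information case shows. It matters when $K$ is exponential in $N$, and a tight finite-time characterization in that regime remains open.

## Appendix A. Proof of Proposition 1

The proofs use Lemmas 8–10 of Appendix G. We also use that $sx^s\le2x^2$ for integers $s\ge2$ and $0\le x\le1/2$.

**General case.** Let $\hat d\in(0,4]^K$ be arbitrary. The maximizer $z$ in (1) exists because every base-arm is observable. It satisfies $\sum_{i\in V_j}1/n_i(z)\le\hat d_j$, with equality if $z_j>0$. Multiplying by $z_j$ and summing gives $\sum_j\hat d_jz_j=N$. Hence, for all $n\ge n(z^0)$,
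$$\sum_j\hat d_jz_j^0=8N,\qquad\sum_{i\in\mathcal K_j}\frac1{n_i}\le\frac{\hat d_j}8\le\frac12,\qquad Q_j(n)\le\frac{\hat d_j}8.\tag{4}$$
The last bound follows from $Q_j^2\le\frac14\max_{s\ge2}s(\hat d_j/8)^s$. When $d_j/2\le\hat d_j\le2d_j$, all claims follow from (4).

**Under Assumption 1.** Since $d_j\le2$ and $d_k\le2\epsilon$, the cost of (2) is at most $4b+4\le16b$. Also $n_i\ge2q/a$ for all $i$, and $n_i\ge2/\epsilon$ for $i\in\mathcal K_k$. So the sets $U\subseteq\mathcal K_k$ contribute at most $\epsilon^2/8$ to $Q_j^2$.

Every other set $U$ contains some $i\notin\mathcal K_k$. Fix such an $i$, and let $p=\mathbb EX_i$ and $h=f_j|_{X_i=1}-f_j|_{X_i=0}$. For $U\ni i$ we have $f_{j,U}=(X_i-p)h_{U\setminus\{i\}}$, where $h_\emptyset=\mathbb Eh$. Using $|U|\le2^{|U|-1}$ and Lemma 10,
$$\sum_{U\ni i}\frac{|U|\,\mathbb Ef_{j,U}^2}{n_U}\le\frac{p(1-p)}{n_i}\sum_{W}\Big(\frac aq\Big)^{|W|}\mathbb Eh_W^2\le\frac{p(1-p)}{n_i}\,(\mathbb E|h|)^{2(1-1/q)}.$$
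Monotonicity gives $\mathbb E|h|=|\mathbb Eh|$. Since $g_{ki}=0$, we have $p(1-p)(\mathbb Eh)^2=v_{jki}$. Finally, $x^{1-1/q}\le e\max\{x,e^{-q}\}$ for $x\in[0,1]$. Summing over $i\notin\mathcal K_k$ gives
$$Q_j(n)^2\le\frac{\epsilon^2}8+e^2\sigma_{jk}(n)^2+Ne^{2-2q}\le\epsilon^2+9\sigma_{jk}(n)^2,$$
where we used $e^{-q}\le\epsilon/(9N)$. This proves (3). ∎

## Appendix B. Proof of Proposition 2

We first record an expansion. Let $\theta'$ have marginals $(1+u_i)\theta_i$. By orthogonality,
$$\mu_r(\theta')=\mu_r+\sum_i\mathbb E[g_{ri}u_i]+\sum_{|U|\ge2}\mathbb E\Big[f_{r,U}\prod_{i\in U}u_i\Big].$$
Let $n$ be positive and suppose that $\chi=\sum_in_i\mathbb Eu_i^2\le1$. Then $\sum_{|U|\ge2}\prod_{i\in U}n_i\mathbb Eu_i^2\le e^\chi-1-\chi\le\chi^2$. By Cauchy–Schwarz, for every action $r$,
$$\Big|\mu_r(\theta')-\mu_r-\sum_i\mathbb E[g_{ri}u_i]\Big|\le\chi\,Q_r(n).\tag{5}$$

Let $R$ be the supremum in the proposition. It suffices to show that, for each $\epsilon\in(0,1]$,
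$$\min\{\epsilon T,\ c(\theta,\epsilon)\}\le10^4\,(9R+1+16b/\eta^2).\tag{6}$$
Put $t=\lfloor8R/\epsilon\rfloor+1$. If $\epsilon<1/T$ or $t>T$, then (6) is immediate, so assume otherwise.

Let $J$ be the action played in a uniformly chosen round among the first $t$. By Markov's inequality,
$$\mathbb P_{\theta'}\big(\Delta_J(\theta')\ge\epsilon\big)\le1/8\qquad\text{for all }\theta'\in\mathcal B_\eta(\theta).\tag{7}$$
Let $z_j=\mathbb E_\theta T_j(t)$, so that $\sum_jd_jz_j\le R+\epsilon t\le9R+1$. Take $z^0$ with $\hat d=d$ and $k=j^*$, and define
$$n^\circ=n(z+z^0/\eta^2),\qquad\Lambda=\max_{j,l}\frac{\sigma_{jl}(n^\circ)}{d_j+d_l}.$$
If $\Lambda\le100$, then $10^4(z+z^0/\eta^2)$ is feasible for $P_3$, and (6) follows. We show that $\Lambda>100$ is impossible.

**Two alternatives.** Suppose $\Lambda>100$, and put $n=(\Lambda/100)^2n^\circ\ge n^\circ$. Let $(j,l)$ attain the maximum, and put $D=d_j+d_l$. Then $\sigma:=\sigma_{jl}(n)=100D$. For every action $r$ we have $\sigma_{rj^*}(n)\le200d_r$, so (3) gives $Q_r(n)\le700d_r$.

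With $\kappa=1/50$, define
$$u_i=\frac{\kappa\,(g_{ji}-g_{li})}{\sigma n_i},\qquad\theta_i^\pm=(1\pm u_i)\theta_i .$$
Then
$$\sum_in_i\mathbb Eu_i^2=\kappa^2,\qquad\sum_i\mathbb E[(g_{ji}-g_{li})u_i]=\kappa\sigma=2D.$$

We check that $\theta^\pm\in\mathcal B_\eta(\theta)$. Since $n_i\ge2/\eta^2$, we have $\sum_i\mathbb Eu_i^2\le\eta^2$. In the general case, $u_i$ vanishes outside $\mathcal K_j\cup\mathcal K_l$, and (4) gives $1/n_i\le\eta^2D/8$ on that set. Hence $|u_i|\le\eta$. Under Assumption 1, $u_i^2\le\mathbb Eu_i^2/a\le\kappa^2/(an_i)\le\eta^2$.

**No action is good on all three instances.** Suppose $\Delta_r(\theta)<\epsilon$, so that $d_r<2\epsilon\le D$. Apply (5) four times. The first-order terms of $r$ cancel, and we get
$$
\begin{aligned}
\Delta_r(\theta^+)+\Delta_r(\theta^-)&\ge\mu_j(\theta^+)-\mu_r(\theta^+)+\mu_l(\theta^-)-\mu_r(\theta^-)\\
&\ge2D-\Delta_j-\Delta_l-700\kappa^2(D+2d_r)\\
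&\ge D+2\epsilon-0.84D\ \ge\ 2\epsilon .
\end{aligned}
$$
So every action has gap at least $\epsilon$ under one of $\theta,\theta^+,\theta^-$.

**The instances are indistinguishable.** For $|u|\le1/2$ we have $-\log(1+u)\le-u+u^2$. By the chain rule, the laws of the first $t$ rounds satisfy
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^\pm})=\sum_in_i(z)\,\mathrm{KL}(\theta_i\|\theta_i^\pm)\le\kappa^2 .$$
By Pinsker's inequality, their total variation distance is at most $\kappa$. The three events in (7), for $\theta$, $\theta^+$ and $\theta^-$, therefore have total $\mathbb P_\theta$-probability at most $3/8+2\kappa<1$. But they cover the sample space, which is a contradiction. ∎

## Appendix C. Proof of Proposition 3

Let $\rho$ be the limit inferior, which we may assume finite. Pass to a subsequence that attains it and on which $\mathbb E_\theta T_j(T)/\log T\to z_j$ for all $j\ne j^*$. Then $\rho=\sum_{j\ne j^*}\Delta_jz_j$.

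Take $z^0$ from (1) with $\hat d_j=\Delta_j+\min_{l\ne j^*}\Delta_l$. Put $n_i=\infty$ for $i\in V_{j^*}$, and $n_i=n_i(z+z^0/\eta)$ otherwise. By (4), $1/n_i\le\eta\Delta_j/4$ whenever $j\ne j^*$ and $i\in\mathcal K_j$.

Suppose that $\sigma^2:=\sigma_{jj^*}(n)^2>(1+\eta)^4\Delta_j^2/2$ for some $j\ne j^*$. Let $\theta'$ have marginals $(1+u_i)\theta_i$, where $u_i=0$ for $i\in V_{j^*}$ and otherwise
$$u_i=\frac{(1+\eta)\Delta_j\,g_{ji}}{\sigma^2n_i}.$$
Then
$$|u_i|\le\frac\eta2,\qquad\sum_{i\notin V_{j^*}}n_i\mathbb Eu_i^2\le\frac2{(1+\eta)^2},\qquad\sum_i\mathbb Eu_i^2\le\frac{\eta\Delta_j}2 .$$
The first-order change in $\mu_j$ is $(1+\eta)\Delta_j$. The Cauchy–Schwarz argument for (5), with unit weights and $\sum_U\mathbb Ef_{j,U}^2\le1/4$, bounds the remainder by $\eta\Delta_j/4$. Since $\mu_{j^*}$ is unchanged, $j^*$ is suboptimal under $\theta'$.

The policy is uniformly good. So the event $\{T_{j^*}(T)\ge T/2\}$ has probability $1-o(1)$ under $\theta$ and at most $T^{-1+o(1)}$ under $\theta'$. By data processing,
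$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge(1-o(1))\log T.$$
On the other hand, $-\log(1+u)\le-u+(1+\eta)u^2/2$ for $|u|\le\eta/2$. The chain rule then bounds the same divergence by $(1/(1+\eta)+o(1))\log T$, a contradiction.

Hence $\sigma_{jj^*}(n)^2\le(1+\eta)^4\Delta_j^2/2$ for all $j$. Multiply $z+z^0/\eta$ by any number above $(1+\eta)^4/2$, and give $j^*$ a large enough finite weight, which costs nothing. By the triangle inequality, the result is feasible for $P_3$ at $\epsilon=0$. Therefore $c(\theta,0)\le\frac12(1+\eta)^4(\rho+8N/\eta)$. ∎

## Appendix D. Proof of Proposition 4

We analyze the phases as if they were allowed to run past time $T$, which can only increase the regret. Every phase has $\epsilon\ge1/T$. We show by induction that, with high probability, each phase starts with
$$d_j/2\le\hat d_j\le2d_j,\qquad\hat d_k=\epsilon,\qquad\sigma_{jl}(m)\le17(d_j+d_l)\quad\text{for all }j,l.\tag{8}$$
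This holds in the first phase, where $d_j\in[1,2]$, $m_i\ge2$ and $\sum_iv_{jli}\le1$.

Assume (8) for some phase. Since $d_k\le2\epsilon$, Proposition 1 gives
$$\sigma_{jk}(m)\le Cd_j,\qquad Q_j(m)\le Cd_j .\tag{9}$$
Base-arm $i$ needs at most $6BLm_i$ observations, which is half the expected number. By the Chernoff bound, a shortage has probability at most $Ne^{-L}$. The rounding is independent of the observed values.

**The gaps.** By Lemma 8 and (9), the estimate $\mu_j(\hat\theta)-\mu_k(\hat\theta)$ is unbiased, with variance at most
$$\frac{\sigma_{jk}(m)^2+2Q_j(m)^2+2Q_k(m)^2}{B}\le\frac{Cd_j^2}{B}.$$
For large $B$, Lemma 9 gives $|\hat D_j-(\mu_j-\mu_k)|\le d_j/10$ for all $j$, except with probability $Ke^{-L/8}$. It follows that $|\max_l\hat D_l-\Delta_k|\le\epsilon/10$. Therefore
$$\big|\max_l\hat D_l-\hat D_j-\Delta_j\big|\le\frac{\Delta_j+2\epsilon}{10}\le0.4\Big(\Delta_j+\frac\epsilon2\Big).$$
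This gives the first two parts of (8) for the next phase.

**The coefficients.** Fix $j$, $l$ and one group. Let $\hat h_i^\circ$ be $\hat h_{jli}$ centered under $\theta_i$. With norms taken in $L^2(\theta_i)$, put
$$A_i=\|\hat h_i^\circ\|^2,\qquad\rho_i=\mathbb E\|\hat h_i^\circ-(g_{ji}-g_{li})\|^2.$$
Apply Lemma 8 to the other coordinates with $X_i$ fixed, and then integrate over $X_i$. This yields
$$\rho_i\le\frac1B\sum_{U\ni i,\ |U|\ge2}\frac{\mathbb E(f_{j,U}-f_{l,U})^2}{m_{U\setminus\{i\}}},\qquad\text{so}\qquad\sum_i\frac{\rho_i}{m_i}\le\frac{2Q_j(m)^2+2Q_l(m)^2}B .$$
By the triangle inequality, $\mathbb E(\sqrt{A_i}-\sqrt{v_{jli}})^2\le\rho_i$.

Let $\tilde v_i$ be this group's estimate of $v_{jli}$. Given $\hat\theta$, it is an average of $B\lceil m_i\rceil$ independent variables with mean $A_i$ and values in an interval $[0,Y_i]$. If $A_i=0$ then $\tilde v_i=0$ almost surely. Otherwise,
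$$\mathbb E\big[(\sqrt{\tilde v_i}-\sqrt{A_i})^2\mid\hat\theta\big]\le\frac{\operatorname{Var}(\tilde v_i\mid\hat\theta)}{A_i}\le\frac{Y_i}{Bm_i}.$$

Let $e_i^2=\mathbb E(\sqrt{\tilde v_i}-\sqrt{v_{jli}})^2$. In the general case, we may take $Y_i=2$ on $\mathcal K_j\cup\mathcal K_l$ and $Y_i=0$ elsewhere. This gives
$$\sum_i\frac{e_i^2}{m_i}\le\frac CB\Big(Q_j(m)^2+Q_l(m)^2+\sum_{i\in\mathcal K_j\cup\mathcal K_l}\frac1{m_i^2}\Big).\tag{10}$$
Under Assumption 1, $\hat h_{jli}$ takes two values, each with probability at least $a$. We may then take $Y_i=A_i/a$, which is at most $m_iA_i$. Since $\mathbb EA_i\le2v_{jli}+2\rho_i$, inequality (10) holds with its last sum replaced by $\sigma_{jl}(m)^2$. In both cases, (4), (8) and (9) bound the right side by $C(d_j+d_l)^2/B$.

By Lemma 9, $|\sqrt{\hat v_{jli}}-\sqrt{v_{jli}}|\le2e_i$ for all $j,l,i$, except with probability $K^2Ne^{-L/8}$. For large $B$, Minkowski's inequality then gives, simultaneously for all $n\ge m$,
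$$|\hat\sigma_{jl}(n)-\sigma_{jl}(n)|\le2\Big(\sum_i\frac{e_i^2}{m_i}\Big)^{1/2}\le\hat d_j+\hat d_l .\tag{11}$$

**The allocation.** By (11), $\sigma_{jl}(n(y+\hat z))\le3(\hat d_j+\hat d_l)\le6(d_j+d_l)$. In the next phase, this allocation is halved and each $d_j$ shrinks by a factor of at most $2$. Since $12\sqrt2<17$, the last part of (8) follows.

If $z'$ is feasible for $P_3$, then $\sigma_{jl}(m+n(4z'))\le\hat d_j+\hat d_l$. By (11), $4z'$ is feasible in the planning step. Thus
$$\sum_j\hat d_j\hat z_j\le8c(\theta,\epsilon).\tag{12}$$

**The regret.** There are at most $1+\log_2T$ phases. For large $C_1$, the failure events have total probability at most $1/T$, so they contribute at most $1$ to the actual regret.

If a successful phase does not stop, then (12) and the stopping rule give
$$\sum_j\Delta_j\hat z_j\le2\min\{\epsilon T/L,\ 8c(\theta,\epsilon)\}\le16\,\mathcal C_{T/L}(\theta).$$
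The next value of $y$ is $(y+\hat z)/2+z^0$. By induction and Proposition 1, $\sum_j\Delta_jy_j\le16\,\mathcal C_{T/L}(\theta)+32b$ in every phase reached without a failure. The expected regret of such a phase is $12BL\sum_j\Delta_jy_j$.

At the stopping phase, $\Delta_k\le\epsilon$, so the remaining regret is at most $\epsilon T$. Either $\epsilon T<2$, or $\epsilon T<8Lc(\theta,\epsilon)$ by (12). In the second case $\epsilon T\le8L\,\mathcal C_{T/L}(\theta)$. Adding these terms proves the proposition. ∎

## Appendix E. Proof of Proposition 6

Fix $\theta$ and $\eta$, and let $T\to\infty$. Note that $1/\log T=\hat d_k\le\hat d_j\le2$.

**Validity.** Inequalities (4) and (10) do not require $\hat d$ to be accurate. With Lemma 9, they show that outside an event of probability $1/T$, step 2 has no shortage and
$$|\hat\sigma_{jk}(n')-\sigma_{jk}(n')|\le\eta\hat d_j\qquad\text{for all }j\text{ and all }n'\ge m.\tag{13}$$
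Condition on steps 1–3 and assume (13). Then $\sigma_{jk}(n)\le(1+3\eta)\hat d_j$. Step 4 supplies enough observations, because $\lceil\eta^2n_i+m_i\rceil\le\eta^2n_i(z)+3m_i$. By Lemma 8 and (4),
$$\operatorname{Var}W_{js}\le(1+3\eta)^2\eta^2+\eta^4\le(1+4\eta)^2\eta^2 .$$

If $k$ is suboptimal, then $\mathbb EW_{j^*s}\le0$. The function $\psi$ is nondecreasing and satisfies $e^{\psi(x)}\le1+x+x^2/2$. Hence
$$\mathbb Ee^{\psi(W_{j^*s})}\le\mathbb Ee^{\psi(W_{j^*s}-\mathbb EW_{j^*s})}\le\exp\big((1+4\eta)^2\eta^2/2\big).$$
By Markov's inequality, $k$ is accepted with probability at most $1/T$.

Since $\hat d_j\ge1/\log T$ and $\hat v_{jli}\le2$, the plays prescribed in steps 1–4 always number at most polylogarithmically many in $T$. UCB1 has logarithmic regret on every instance. So the policy is uniformly good.

**Acceptance of a right guess.** Now let $j^*$ be unique. Let $\mathcal G$ be the event that (13) holds and that all empirical means in step 1 are accurate to $(\log T)^{-1/8}$. By Hoeffding's inequality,
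$$\mathbb P(\mathcal G^c)\le 1/T+2Ke^{-2(\log T)^{1/4}}.$$
Together with the previous step, this shows that $\mathcal G^c$ contributes $o(\log T)$ to the regret. On $\mathcal G$ and for large $T$, we have $k=j^*$ and $\hat d_j=\Delta_j+o(1)$. Thus $\mathbb EW_{js}=\eta^2(1+o(1))$ for $j\ne k$.

Write $W_{js}=W'+W''$, where $W'$ is the first-order part. It is a sum of independent centered terms, each bounded by $\eta^2$ because of (4), and its variance is at most $C\eta^2$. So $\mathbb E(W')^4\le C\eta^4$ and $\mathbb E|W'|^3\le C\eta^3$. The part $W''$ consists of the mean and the interactions, and (4) gives $\mathbb E(W'')^2\le C\eta^4$.

Since $\psi(x)\ge x-C\min\{x^2,|x|^3\}$, we obtain
$$\mathbb E\psi(W_{js})\ge\mathbb EW_{js}-C\big(\mathbb E|W'|^3+\mathbb E(W'')^2\big)\ge\eta^2-C_3\eta^3,$$
where the universal constant $C_3$ does not depend on $C_2$. If $C_2\ge2C_3+12$, the threshold in step 5 is at most $H(\eta^2-C_3\eta^3-\eta^3)$. As $|\psi(x)|\le|x|$ and $H\to\infty$, Chebyshev's inequality shows that $k$ is accepted with probability $1-o(1)$. Thus UCB1 contributes $o(\log T)$.

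**Cost.** On $\mathcal G$, any fixed feasible point of $P_3$ at $\epsilon=0$ is feasible in step 3 for large $T$, by (13). Hence $\sum_j\Delta_jz_j\le c(\theta,0)+o(1)$. Also $\sum_j\Delta_jz^0_j\le8N+o(1)$. Step 1 costs $o(\log T)$, and step 2 costs at most $CN\eta^{-2}\log T$ for large $T$. Step 4 costs at most
$$H\big(\eta^2c(\theta,0)+24N+o(1)\big)+K.$$
Substituting the value of $H$ completes the proof. ∎

## Appendix F. Proof of Proposition 7

An allocation is feasible for $P_3$ if $n_i\ge d_j^{-2}$ whenever $i\in\mathcal K_j$. This follows from $\sum_i\mathbb Eg_{ji}^2\le1/4$ and the triangle inequality. Taking $z^*/\epsilon^2$ gives $c\le2\tau/\epsilon^2$.

Next, we claim that any set $A$ of actions can fractionally cover $I=\bigcup_{j\in A}\mathcal K_j$ with total weight at most $2\nu$. For digraphs this bound is due to Harutyunyan et al. (2018).

To prove the claim, let $x\ge0$ be a nonzero feasible point of the dual LP. Thus $\sum_{i\in V_j\cap I}x_i\le1$ for $j\in A$. For each $i\in I$, choose $j(i)\in A$ with $i\in\mathcal K_{j(i)}$. Join $i$ and $i'$ if $i'\in V_{j(i)}$ or $i\in V_{j(i')}$. This graph has independence number at most $\nu$. Two independent draws from $x/\|x\|_1$ are equal or adjacent with probability at most $2/\|x\|_1$. By the theorem of Motzkin and Straus (1965), this probability is at least the reciprocal of the independence number. So $\|x\|_1\le2\nu$, and the claim follows by LP duality.

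Apply the claim to $A=\{j:\delta\le d_j<2\delta\}$ for $\delta=\epsilon,2\epsilon,4\epsilon,\dots$, and scale each cover by $\delta^{-2}$. The sum is feasible and costs at most $\sum_\delta4\nu/\delta\le8\nu/\epsilon$. Therefore $\mathcal C_T\le\sqrt{8\nu T}$, and Proposition 4 gives the upper bound on the regret.

For the lower bound, use fair Bernoulli base-arms. Put $f_{j_s}=X_{i_s}$ and let all other rewards vanish. The constraints force $n_{i_s}\ge1/(16\epsilon^2)$ for all $s$. Either the zero-reward actions have total weight at least $1/(32\epsilon^2)$, or every $j_s$ has at least that weight. Hence
$$c(\theta,\epsilon)\ge\min\Big\{\frac1{64\epsilon^2},\ \frac{\nu}{32\epsilon}\Big\}.$$
Taking $\epsilon=\sqrt{\nu/T}\le1/\nu$ gives $\mathcal C_T\ge\sqrt{\nu T}/64$. Proposition 2 with $\eta=1/2$ finishes the proof. ∎

## Appendix G. Supplementary Material

**Lemma 8.** Let $f$ be bounded, and let $\hat\theta$ be formed from independent batches of sizes $n_i$. Then $\mathbb E_{\hat\theta}f=\mathbb E_\theta f+\sum_{U\ne\emptyset}\mathbb E_{\hat\theta}f_U$. The terms of the sum are centered and orthogon, with variances $\mathbb Ef_U^2/n_U$.

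*Proof.* The term $\mathbb E_{\hat\theta}f_U$ averages $f_U$ over $n_U$ tuples of observations. Given two different tuples, for the same $U$ or not, some observation occurs in exactly one of them. Integrating it out shows that the two summands are orthogonal. ∎

**Lemma 9.** If $\mathbb E(Z-x)^2\le s^2$ and $L$ is odd, then the median of $L$ independent copies of $Z$ is within $2s$ of $x$ with probability at least $1-e^{-L/8}$.

*Proof.* Each copy misses with probability at most $1/4$. Apply Hoeffding's inequality to the number of misses. ∎

The last lemma is a case of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10).

**Lemma 10.** Let $h$ be a real function of independent bits with means in $[a,1-a]$, and let $q>2$. Then
$$\sum_W(a/q)^{|W|}\,\mathbb Eh_W^2\le\big(\mathbb E|h|^{q/(q-1)}\big)^{2(1-1/q)}.$$
If $|h|\le1$, the right side is at most $(\mathbb E|h|)^{2(1-1/q)}$.
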